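# Sharp limits for testing and harmonization when many miscalibrated sites are pooled

Claude

*Autonomous unpublished manuscript*

Small studies are pooled in the hope of finding associations too weak for any one of them, but the correction for each site's instruments must be learned from the same small sample. We determine what this costs. Each of $K$ sites measures $p$ features on $m$ cases and $m$ controls, through unknown increasing transformations. We find the weakest smooth association that any test can detect, up to constant factors, for all $K$ and all $m\ge 2p+2$. The answer has four regimes. Pooling is initially as good as having calibrated data, then nearly stops helping, and in the last two regimes is no better than a meta-analysis. For estimating the performance of diagnostic thresholds, and for testing whether the sites can be harmonized, the effective sample size is only $\min\{m\log(1+K),m^2\}$. Except in the last detection regime, unknown additive offsets are as costly as arbitrary increasing distortions.

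multisite analysis | meta-analysis | minimax testing | maximum mean discrepancy | incidental parameters

> **Significance**
>
> When can many small studies with differently calibrated instruments replace one large study? We give limits that hold for every harmonization method, together with procedures that attain them. Adding sites eventually reveals any association between a biomarker and a disease. However, no number of sites of a fixed size is guaranteed to reveal its direction.

Biomarker assays often differ between laboratories and between batches within a laboratory. Zhou, Singh, Johnson, and Wahba (1) studied this problem for cerebrospinal fluid (CSF) proteins in Alzheimer's disease (AD). They gave conditions for identifying a correction between two sites, estimated it by minimizing maximum mean discrepancy (MMD), and tested its fit. Their purpose was to detect weak associations by pooling small datasets. Their guarantees concern parametric corrections as both samples grow, and their evidence that pooling helps is empirical.

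With many sites, each new dataset brings new unknowns, as in the problem of Neyman and Scott (2). Location and scale adjustment (3) and quantile normalization (4) estimate these unknowns, whereas rank tests (5, 6) eliminate them. The optimal detection rate is known for calibrated data (7–9). To our knowledge, it has not been determined when each site has its own unknown calibration.

The closest results concern binomial mixtures. From $K$ coins tossed $m$ times each, the distribution of biases can be learned at rates $1/m$ and $1/\sqrt{m\log K}$ in suitable ranges (10, 11). Lee and Kennedy (12) treat smooth mixing densities through their Legendre coefficients. One of our procedures adapts this polynomial inversion. The lower bounds do not carry over, because a mixture is linear in the unknown distribution, while the data from a site also reveal relations among subjects. These relations change the detection rate by a polynomial factor.

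In this paper, we (*i*) show that the presence of an association is identifiable while its direction need not be; (*ii*) determine the detection boundary; (*iii*) locate the point at which pooling loses its advantage over meta-analysis; and (*iv*) obtain optimal rates for checking a correction and for evaluating thresholds. All proofs are in the *SI Appendix*, which follows the *Discussion*.

## Problem Setting

There are $K\ge1$ sites, each with $m\ge2p+2$ cases and $m$ controls. Feature vectors $X\in\mathbb R^p$ are independent, with law $P^+$ for cases and $P^-$ for controls. Both laws are unknown and have continuous marginals. Because we condition on diagnosis, its prevalence may differ between sites. Other population differences can be handled by working within a stratum of the adjustment variables of ref. 1.

Site $k$ records $h_k(X)$ for an unknown $h_k\in\mathcal H$. Let $\mathcal H_{\rm all}$ consist of the maps that act on each coordinate by an increasing homeomorphism of $\mathbb R$. Throughout, $\mathcal H$ is any subclass of $\mathcal H_{\rm all}$ that contains all translations. Coordinatewise increasing affine maps are one example.

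**Percentile Scale.** Let $G_j$ be the distribution function of feature $j$ under $(P^++P^-)/2$, and put $U=(G_1(X_1),\dots,G_p(X_p))$. Write $F^\pm$ for the distribution functions of $U$ in the two groups. They do not depend on the calibration. The rule that flags a subject when $U\le t$ has sensitivity $F^+(t)$ and specificity $1-F^-(t)$.

When $U$ has densities $f^\pm$, we set $\delta=f^+-f^-$ and measure association by $\|\delta\|$, the norm in $L^2([0,1]^p)$. Fix $s\ge1$ and $L>1$. Let $\mathcal F$ be the set of pairs $(P^+,P^-)$ with Hölder norms $\|f^\pm\|_{C^s}\le L$, where $s=1$ means Lipschitz. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $p,s,L$.

The *error* of a test is its worst-case type I error plus its worst-case type II error. The worst case is taken over the distributions and over $h_1,\dots,h_K\in\mathcal H$. The *boundary* of a testing problem is the infimum of the separations $\varepsilon$ at which error at most $1/3$ is attainable.

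## Identifiability Condition

We first ask what the recorded data can reveal. Define

$$n_{\rm eff}=\min\{m\log(1+K),\ m^2\}.$$

**Theorem 1.**

*i) There is a bounded statistic of one site's data whose mean does not depend on the calibration, is zero if $P^+=P^-$, and is positive otherwise.*

*ii) There is a pair in $\mathcal F$ with $\|\delta\|\ge c\,n_{\rm eff}^{-s/2}$ such that every test of $(P^+,P^-)$ against $(P^-,P^+)$ has error at least $0.9$. There is also a pair with $\|\delta\|\ge c\,m^{-s}$ for which this error is at least $1$ for every $K$.*

Part *i* is a multivariate form of an observation of Lehmann (6). Part *ii* says that exchanging cases with controls can be invisible. Its proof hides the phase of an oscillation, an idea with precedents in reconstruction from higher-order correlations (13) and from random traces (14).

## Tests for Association

We now consider, within $\mathcal F$,

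$$H_0:\delta=0\qquad\text{against}\qquad H_A:\|\delta\|\ge\varepsilon .$$

Denote the boundary by $\varepsilon^*$. If the percentiles were observed, the rate would be $\omega_0^{-s}$ (7–9), where

$$\omega_0=(Km)^{2/(4s+p)}.$$

Two further quantities are needed:

$$R_m(\omega)=\min\Big\{m,\sqrt{m\log(1+\omega^2/m)}\Big\},\qquad \omega_1=\min\Big\{(Km^2)^{\frac1{4s+p}},\ (Km^{3p+2})^{\frac1{4s+4p}}\Big\}.$$

The following is our main result.

**Theorem 2.** *For $\mathcal H=\mathcal H_{\rm all}$, all $K\ge1$, and all $m\ge2p+2$,*

$$\varepsilon^*\asymp\max\{R_m(\omega_0),\ \omega_1\}^{-s}.\qquad\textbf{[1]}$$

*For every other class $\mathcal H$, the upper bound holds for all $K$, and the lower bound holds for $K\le m^{4s+p-2}$.*

Table 1 writes out Eq. **1**.

**Table 1. The detection boundary, with $a=s+p/4-1$**

| Number of sites | Order of $\varepsilon^*$ | Interpretation |
|---|---|---|
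| $K\le m^a$ | $(Km)^{-2s/(4s+p)}$ | As good as calibrated data |
| $m^a\le K\le m^{2a}(\log m)^{2a+2}$ | $[m\log(1+K/m^a)]^{-s/2}$ | Only logarithmic gains |
| $m^{2a}(\log m)^{2a+2}\le K\le m^{4a+2}$ | $(Km^2)^{-s/(4s+p)}$ | Meta-analysis is optimal |
| $K\ge m^{4a+2}$ | $(Km^{3p+2})^{-s/(4s+4p)}$ | The signal varies between adjacent ranks |

To compare pooling with meta-analysis, allow every site its own pair in $\mathcal F$, with difference $\delta_k$. Let $\varepsilon^*_{\rm meta}$ be the boundary for testing $\delta_1=\dots=\delta_K=0$ against $\|\delta_1\|=\dots=\|\delta_K\|\ge\varepsilon$. Here the associations have equal strengths but unrelated shapes.

**Theorem 3.** *With the same scope for the two bounds as in Theorem 2, $\varepsilon^*_{\rm meta}\asymp\omega_1^{-s}$.*

**Remark.** In the last two rows of Table 1, $\varepsilon^*\asymp\varepsilon^*_{\rm meta}$. Knowing that all sites share the same association then improves the boundary by at most a constant factor.

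**Subsampling Framework.** At each site, pair cases with controls without looking at their features. Put $r=\lfloor m/(2p+2)\rfloor$ and form two disjoint halves. Each half has $p$ reference groups and one test group, all of $r$ pairs.

From every pair in reference group $j$, select one subject by a fair coin. That subject's $j$th percentile is uniform, and we use its $j$th measurement to cut axis $j$. The cuts divide the space into cells. The cell containing a test subject is unaffected by $h_k$.

**Algorithm 1. Subsampled cell tests.**

1. In each half of site $k$, use the $r$ cuts per axis to form cells indexed by $\{1,\dots,r+1\}^p$.
2. In each cell, subtract the fraction of test controls from the fraction of test cases, and multiply by $(r+1)^p$. Call the two resulting arrays $H_k,H_k'$.
3. Average over sites and compute $T_{\rm pool}=\langle D\bar H,D\bar H'\rangle$, where $D$ is the polynomial inversion in *SI Appendix, S.1*.
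4. At each site, also form a single partition using $b=\min\{2r,\lceil2\omega_1\rceil\}$ cuts per axis. Let $S_k$ be the sum over cells of the product of the two test groups' case–control differences in fractions. Compute $T_{\rm meta}=K^{-1}\sum_kS_k$.
5. Reject for large $T_{\rm meta}$ if $\omega_1>R_m(\omega_0)$ and $K$ exceeds a fixed constant. Otherwise, reject for large $T_{\rm pool}$.

Step 4 uses random binning (15). It gives an exactly unbiased estimate of a squared MMD on the percentile scale, although no percentile is observed.

## Tests for Correcting Distributional Shift

The test in ref. 1 asks whether the sites match after transformation. To pose this question for $K$ sites, let site $k$ have its own pair of laws, with percentile distribution functions $F_k=(F_k^+,F_k^-)$. Write $\|F\|^2=\|F^+\|^2+\|F^-\|^2$, let $\bar F$ be the average over sites, and consider

$$H_0:\text{all sites record one pair }(P^+,P^-)\text{ through maps in }\mathcal H,$$

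$$H_A:\ \Delta^2:=K^{-1}\sum_k\|F_k-\bar F\|^2\ge\varepsilon^2 .$$

**Theorem 4.** *Assume only that the marginals are continuous. The following hold for every class $\mathcal H$.*

*i) For $K\ge2$, the boundary of this problem is of order $n_{\rm eff}^{-1/2}$.*

*ii) Under $H_0$, the minimax risk for estimating the common $F$ satisfies*

$$\inf_{\hat F}\ \sup_{P^\pm,\,h_1,\dots,h_K}\mathbb E\|\hat F-F\|\asymp n_{\rm eff}^{-1/2}.$$

Calibrated data give estimation error of order $(Km)^{-1/2}$. Unknown offsets therefore reduce $Km$ subjects per group to an effective $n_{\rm eff}$.

## Applications to AD Study Design

Suppose that $n=Km$ CSF samples per group are assayed in batches with unknown increasing distortions. By *Theorem 2*, the calibrated detection rate is retained exactly when the batch size is at least of order $n^{4/(4s+p)}$.

For one protein and $s=2$, this size is $n^{4/9}$. If the batch size is instead fixed, the detectable effect decreases as $K^{-1/6}$, compared with $K^{-4/9}$ for calibrated data. At these rates, halving the effect takes 64 times as many batches instead of about 5 times as many.

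Evaluating thresholds is more demanding. By *Theorem 4*, the calibrated rate is retained only if the number of batches stays bounded.

## Discussion

The value of an additional site depends on the question asked. Relations within sites keep accumulating evidence that an association exists. Determining its shape requires a common scale, whose resolution improves only logarithmically with $K$ and stops improving at order $1/m$.

These are worst-case statements, and the hardest alternatives oscillate. Coarse summaries, such as the area under one biomarker's ROC curve, remain estimable at rate $(Km)^{-1/2}$. Our tests use $s$ and $L$, and we have not optimized constants or analyzed patient data. The last row of Table 1 remains open for classes smaller than $\mathcal H_{\rm all}$. Miscalibrated continuous responses and very unequal site sizes also remain to be treated.

## SI Appendix

We write $[n]=\{1,\dots,n\}$ and TV for total variation distance. Note that $\omega_1$ solves

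$$\omega_1^{4s+4p}=Km^2\min(\omega_1,m)^{3p},\qquad\textbf{[S1]}$$

and that $\omega_1\le m$ if and only if $K\le m^{4s+p-2}$.

### S.1. Polynomial inversion

Let $\Pi_J$ be the orthogonal projection onto the polynomials of degree at most $J$ in each variable. We use two forms of Jackson's theorem (16, 17):

- $\|f-\Pi_Jf\|\le C\|f\|_{C^s}(J+1)^{-s}$.
- The indicator of an interval is within $C/d$, in $L^1[0,1]$, of a polynomial of degree at most $d$, for every $d\ge1$.

Give arrays on $[n]^p$ the root mean square norm. Define

$$A_nf(\ell)=\mathbb Ef(V_{1,\ell_1},\dots,V_{p,\ell_p}),$$

where the $V_{j,\cdot}$ are the order statistics of $p$ independent uniform samples of size $n$. For $p=1$, $A_n^*A_n$ is the Bernstein–Durrmeyer operator. The Legendre polynomial of degree $d<n$ is an eigenfunction with eigenvalue $\prod_{i=1}^d(n-i)/(n+i)$ (18). For general $p$, take tensor products.

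Since $(1-y)/(1+y)\ge e^{-3y}$ on $[0,1/2]$, the eigenvalues on the range of $\Pi_J$ are at least $e^{-3pJ^2/n}$ when $J\le n/2$. Let $D=(A_n^*A_n)^{-1}\Pi_JA_n^*$, with the inverse taken on that range. Then $DA_n=\Pi_J$ and $\|D\|^2\le e^{3pJ^2/n}$.

Given $\omega\ge1$, put $x=\omega^2/m$, $R=R_m(\omega)$, and $J=\lfloor R/(8p+8)\rfloor$. Take $n\in\{r,r+1\}$. We have $r\ge m/(4p+4)$, $R^2\ge\log2$, and $\log(1+x)\le x/\sqrt{1+x}$. Consequently $J\le n/2$ and

$$J+1\asymp R,\qquad \|D\|^2\le(1+x)^{1/4}\le\omega/R.\qquad\textbf{[S2]}$$

Finally, for independent vectors $Z,Z'$ with common mean $\mu$ and covariance $\Sigma$,

$$\operatorname{Var}\langle Z,Z'\rangle=2\langle\mu,\Sigma\mu\rangle+\operatorname{tr}\Sigma^2.\qquad\textbf{[S3]}$$

### S.2. Theorem 1(i) and the upper bounds in Theorems 2 and 3

Recorded values and percentiles have the same order almost surely, so we analyze the cells on the percentile scale.

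**The pooled test.** Put $n=r+1$ and denote the cells by $Q_\ell$. A point $u$ belongs to $Q_\ell$ with probability

$$\prod_j\binom r{\ell_j-1}u_j^{\ell_j-1}(1-u_j)^{n-\ell_j}.$$

Hence $\mathbb EH_k=A_n\delta$. We claim that, for every array $z$,

$$\operatorname{Var}\langle z,H_k\rangle\le C\|z\|^2/m.\qquad\textbf{[S4]}$$

It suffices to treat cases and controls separately. Write $f$ for the relevant density. The contribution to $\langle z,H_k\rangle$ is the average of $z$ over the cells of the $r$ test subjects. Its expected variance given the cuts is at most $L\|z\|^2/r$. Its conditional mean is

$$\sum_\ell z_\ell f(\ell/n)|Q_\ell|+\sum_\ell z_\ell e_\ell,\qquad e_\ell=\int_{Q_\ell}\big(f-f(\ell/n)\big).$$

The spacings on one axis have mean $\mathbf 1/n$ and second moment matrix $(I+\mathbf 1\mathbf 1^\top)/(n(n+1))$. Taking tensor products and subtracting the outer product of the mean shows that $(|Q_\ell|)_\ell$ has covariance of norm at most $n^{-p-1}$. The first sum therefore has variance at most $L^2\|z\|^2/n$.

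Uniform order statistics have fourth central moments at most $C/n^2$, and $\mathbb E|Q_\ell|^4\le Cn^{-4p}$. As $f$ is Lipschitz, $\mathbb Ee_\ell^2\le Cn^{-2p-1}$. By Cauchy–Schwarz, the second sum has second moment at most $C\|z\|^2/n$. This proves Eq. **S4**.

Use $D$ with $\omega=\omega_0$. Then $D\bar H$ has mean $\Pi_J\delta$. Its covariance has rank at most $CR^p$ and norm at most

$$C\omega_0/(RKm)\le CR^{-2s-p/2},$$

because $Km=\omega_0^{2s+p/2}$ and $R\le\omega_0$. Thus

$$\mathbb ET_{\rm pool}=\|\Pi_J\delta\|^2\ge\|\delta\|^2-CR^{-2s},\qquad \operatorname{Var}T_{\rm pool}\le C\big(R^{-2s}\,\mathbb ET_{\rm pool}+R^{-4s}\big).$$

Reject when $T_{\rm pool}$ exceeds a large constant times $R^{-2s}$. Chebyshev's inequality gives $\varepsilon^*\le CR_m(\omega_0)^{-s}$.

**The mean of $S_k$.** Let $\kappa(y)=(1-|y|)_+^b$. Two points share a cell with probability $\prod_j\kappa(u_j-u_j')$. Extending $\delta$ by zero and taking Fourier transforms gives

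$$\mathbb ES_k=(2\pi)^{-p}\int|\hat\delta(\xi)|^2\prod_j\hat\kappa(\xi_j)\,d\xi .$$

Since $b\ge2$, two integrations by parts yield

$$\hat\kappa(\xi)=\frac{2b(b-1)}{\xi^2}\int_0^1(1-y)^{b-2}(1-\cos\xi y)\,dy\ \ge\ \frac{cb}{b^2+\xi^2}.$$

For the inequality, restrict the integral to $[0,1/b]$. The formula for $\mathbb ES_k$ remains valid when $\delta$ is the signed measure given by the difference of the two percentile laws. Since $U$ determines $X$ almost surely, *Theorem 1(i)* follows.

Now let $\omega=\omega_1$ and $w=\lceil\omega\rceil$. Taylor expansion on cubes of side $1/w$ gives a piecewise polynomial $\delta_0$, of bounded degree, with $\|\delta-\delta_0\|\le Cw^{-s}$. Scaling and equivalence of norms on each cube give

$$\|\delta_0(\cdot+y)-\delta_0\|^2_{L^2(\mathbb R^p)}\le Cw|y|\,\|\delta_0\|^2.$$

Average this over shifts of length in $[0,2/B]$ along axis $j$ and apply Plancherel's theorem. The frequencies $|\xi_j|\ge B$ then carry at most a fraction $Cw/B$ of $\|\delta_0\|^2$.

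Take $B$ to be a large constant times $w$. If $\|\delta\|\ge C\omega^{-s}$, the frequencies in $[-B,B]^p$ carry a fixed fraction of $\|\delta\|^2$. Since $b\le3\omega$,

$$\mathbb ES_k\ge c\beta\|\delta\|^2,\qquad\beta=(b/\omega^2)^p.\qquad\textbf{[S5]}$$

**The variance of $S_k$.** Let $v(u)$ be the volume of the cell containing $u$. Its extent on either side of $u_j$ exceeds $y$ with probability at most $(1-y)^b$. Hence $\mathbb Ev(u)^2\le Cb^{-2p}$.

Given the cuts, the mean of $S_k$ is $\sum_Q(\int_Q\delta)^2\le\int\delta^2v$. Each vector of cell differences has conditional covariance at most $(2L/r)\operatorname{diag}(|Q|)$. By Eq. **S3**, the conditional variance is at most $Cm^{-1}\int\delta^2v^2+Cm^{-2}\int v$. Therefore

$$\operatorname{Var}S_k\le C\big(\|\delta\|^4b^{-2p}+m^{-2}b^{-p}\big).$$

Using $b\asymp\min(\omega,m)$ and Eq. **S1**,

$$\operatorname{Var}T_{\rm meta}\le C\beta^2\big(\rho\|\delta\|^4+\omega^{-4s}\big),\qquad\rho=(\omega/b)^{4p}/K.$$

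If $\omega\le m$, then $\rho\le C/K$. Otherwise, $\rho\le Cm^{2-p}\omega^{-4s}\le C\omega^{-3}$, and $\omega\ge K^{1/(4s+4p)}$. In both cases $\rho\to0$ as $K\to\infty$, uniformly in $m$.

For $K$ above a constant $K_0$, reject when $T_{\rm meta}>C\beta\omega^{-2s}$. Eq. **S5** and Chebyshev's inequality give separation $C\omega_1^{-s}$. For $K\le K_0$, the pooled test already attains this order on a single site, because $R_m(m^{2/(4s+p)})\asymp m^{2/(4s+p)}$. Both arguments allow the sites to have different pairs in $\mathcal F$ with equal $\|\delta_k\|$. This proves both upper bounds. ∎

### S.3. Reductions for the lower bounds

We may draw the $h_k$ independently at random, since the worst-case error is at least the average error.

**Translations leave only differences.** Let the offset $O$ be uniform on $[-M,M]^p$. A site's data are equivalent to its first record $X^{(1)}+O$ and the differences between its feature vectors. Given the features, the law of the first record is within $|X^{(1)}|_1/(2M)$ in TV of the law of $O$. As $M\to\infty$, the data can therefore be simulated from the differences with vanishing error, uniformly over any tight family of laws.

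**Increasing maps leave only ranks.** Consider finitely many candidate pairs with continuous densities on $[0,1]^p$. We show that, for a suitable random $h\in\mathcal H_{\rm all}$, a site's data can be simulated from its coordinatewise ranks with arbitrarily small error. This type of reduction is known for comparison-based algorithms (19).

Put $n=2m$, and fix $M\ge n$ and $\eta>0$. We claim that there is a random increasing integer sequence $z_1,\dots,z_M$ such that

$$\sum_{I,I'}\mathrm{TV}(z_I,z_{I'})\le\eta,$$

where $I,I'$ range over the $n$-subsets of $[M]$.

To see this, take any functions $\chi_{I,I'}$ from the $n$-subsets of $[B]$ to $[0,1]$. Color each subset by all these values, rounded down to multiples of $\eta/\binom Mn^2$. The number of colors does not depend on $B$. For large $B$, Ramsey's theorem supplies an $M$-set $z$ all of whose $n$-subsets have the same color. Then

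$$\sum_{I,I'}[\chi_{I,I'}(z_I)-\chi_{I,I'}(z_{I'})]\le\eta.$$

The finite-dimensional minimax theorem gives one law for $z$ that satisfies this in expectation for all such functions. This is the claim.

On $[(i-1)/M,i/M)$, set $h(u)=z_i+Mu-i+1$, using independent sequences for different coordinates. After a change on a set of arbitrarily small length, this map extends to an increasing homeomorphism.

As $M\to\infty$, the interval indices in each coordinate are distinct with probability tending to one. By uniform continuity of the densities, the fractional parts become uniform and independent of the indices, in TV. We may therefore simulate each coordinate by giving the subject of rank $i$ the value $z_i$ plus an independent uniform variable. The error is at most $p\eta+o(1)$.

**Random labels.** In S.4 and S.6, we use $K'=20K$ sites, each with $n=4m$ subjects who have independent fair labels $Y_i=\pm1$. By Chebyshev's inequality, a site has at least $m$ subjects in each group with probability at least $3/4$. By the same inequality, fewer than $K$ sites do so with probability below $0.03$. Discarding the surplus simulates the original design.

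Suppose the percentile densities are $1\pm f$, where $\int f=0$. Let $\mathcal I$ denote the differences or the ranks. The likelihood ratio of $(Y,\mathcal I)$ at one site, relative to $f=0$, is

$$\mathcal L_f=\sum_{S\subseteq[n]}\Big(\prod_{i\in S}Y_i\Big)\,\mathbb E_0\Big[\prod_{i\in S}f(U_i)\,\Big|\,\mathcal I\Big].\qquad\textbf{[S6]}$$

The summands are orthogonal under the null.

It now suffices to find a prior that puts mass at least $0.9$ on the alternative and whose $K'$-site mixture has $\chi^2$ divergence at most $1/4$ from the null. Allowing simulation error $0.04$ under each hypothesis, every test then has error at least $1-0.25-0.1-0.08>1/3$.

### S.4. Lower bounds in Theorems 2 and 3 when $\omega_1\le m$

This section uses only translations. Let $\Phi_0$ be the standard normal distribution function, applied coordinatewise, and write $\tilde f=f\circ\Phi_0$. Give $P^\pm$ the densities $1\pm\tilde f$ relative to $N(0,I_p)$. The percentile densities are then $1\pm f$.

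**The prior.** Put $R=R_m(\omega_0)$ and

$$J=\lceil C_1\max(R,\omega_1)\rceil,\qquad w=2J,\qquad N=w^p,$$

where $C_1\ge1$ is chosen below. Divide $[1/4,3/4]^p$ into $N$ equal cubes. In cube $\nu$, place a rescaled copy $\zeta_\nu$ of a fixed nonzero smooth bump with $|\zeta|\le1$ and $\int\zeta=0$. Set

$$f_\theta=\alpha w^{-s}\sum_\nu\theta_\nu\zeta_\nu .$$

For a small constant $\alpha$, every $\theta\in[-1,1]^N$ gives a pair in $\mathcal F$. Moreover,

$$\langle f_\theta,f_{\theta'}\rangle=c_\zeta\alpha^2w^{-2s}\langle\theta,\theta'\rangle/N,\qquad 0<c_\zeta\le1.$$

Let $E\subseteq\mathbb R^N$ be the subspace on which all Lebesgue moments of $\tilde f_\theta$ of total degree below $J$ vanish. Its dimension is at least $N-J^p\ge N/2$. Draw $\theta$ from the standard Gaussian measure $\gamma$ on $E$, conditioned on $B=E\cap[-1,1]^N$.

Anderson's inequality (20) says that translating a symmetric convex set cannot increase its centered Gaussian measure. Completing the square therefore gives

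$$\mathbb Ee^{\langle y,\theta\rangle}\le e^{|y|^2/2}\quad\text{for all }y.\qquad\textbf{[S7]}$$

Šidák's inequality (21) gives $\gamma(B)\ge\prod_\nu\gamma(|\theta_\nu|\le1)\ge e^{-N}$. Markov's inequality applied to $e^{-|\theta|^2/\beta}$ gives $\gamma(|\theta|^2\le\beta N)\le e^N(\beta/2)^{N/4}$. Taking $\beta$ to be a small constant, we obtain $\|f_\theta\|\ge c\alpha w^{-s}$ with prior probability at least $0.9$.

**The linear term.** Under the null, the site mean $\bar X$ is independent of the differences. Hence $\mathbb E_0[f(U_i)\mid\mathcal I]$ is the convolution of $\tilde f$ with $N(0,I_p/n)$, evaluated at $X_i-\bar X$. The latter has density at most one, so

$$\mathbb E_0\big(\mathbb E_0[f(U_i)\mid\mathcal I]\big)^2\le C\int|\widehat{\tilde f}(\xi)|^2e^{-|\xi|^2/n}d\xi .$$

For $f=f_\theta$ with $\theta\in E$, the function $\tilde f$ is supported in $[-1,1]^p$ and has Lebesgue $L^2$ norm at most $C\|f\|$. Its vanishing moments imply

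$$|\widehat{\tilde f}(\xi)|\le C\|f\|\,|\xi|_1^J/J!\le C\|f\|e^{-J}\qquad\text{for }|\xi|_1\le J/e^2.$$

Use Plancherel's theorem on the remaining frequencies. The second moment is then at most $\lambda\|f\|^2$, where

$$\lambda=\min\{1,\ C\exp(-c\min(J,J^2/m))\}.$$

Let $x=\omega_0^2/m$. Since $\omega_0\le\omega_1^2\le m^2$, we have $\log(1+x)\le3m$, and so $R^2\ge m\log(1+x)/3$. Together with $R\le m$, this gives

$$\min(J,J^2/m)\ge(C_1/3)\log(1+x),\qquad(\omega_0/w)^2\le3(1+x).$$

For a sufficiently large $C_1$, it follows that

$$\lambda(\omega_0/w)^{2s+p/2}\le C.\qquad\textbf{[S8]}$$

**All remaining terms.** In the Hilbert direct sum of tensor powers of $\{f_\theta:\theta\in E\}$, define

$$\Psi(f)=\big(\lambda_S^{1/2}f^{\otimes S}\big)_{S\subseteq[n]},$$

where $\lambda_S=\lambda$ for singletons and $\lambda_S=1$ otherwise. Conditional expectation is a contraction, and the terms of Eq. **S6** are orthogonal. With the bound on the linear term, this shows that $\mathcal L_f=\mathcal T\Psi(f)$ for a linear map $\mathcal T$ of norm at most one.

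Tensor powers of $\mathcal T$ are also contractions. For independent prior draws $f,f'$,

$$1+\chi^2=\big\|\mathbb E\,\mathcal L_f^{\otimes K'}\big\|^2\le\big\|\mathbb E\,\Psi(f)^{\otimes K'}\big\|^2=\mathbb E\langle\Psi(f),\Psi(f')\rangle^{K'}.$$

Put $t=n\langle f,f'\rangle$, so that $|t|\le n$. Then

$$0\le\langle\Psi(f),\Psi(f')\rangle=(1+t/n)^n-(1-\lambda)t\le e^{\lambda t+2t^2}.$$

Indeed, the middle expression is at most $1+\lambda t+t^2$ for $|t|\le1$, at most $e^t$ for $t>1$, and at most $1+|t|$ for $t<-1$.

By Eq. **S7**, $\mathbb Ee^{yt}\le e^{y^2\sigma^2/2}$ for real $y$, where $\sigma^2=n^2\alpha^4w^{-4s-p}$. Integrating this bound over a Gaussian $y$ gives $\mathbb Ee^{zt^2}\le(1-2z\sigma^2)^{-1/2}$ for $0\le2z\sigma^2<1$. Cauchy–Schwarz now yields

$$1+\chi^2\le e^{(K'\lambda\sigma)^2}(1-8K'\sigma^2)^{-1/4}.$$

Here $K'\sigma^2\le C\alpha^4$ because $w\ge\omega_1$, and $K'\lambda\sigma\le C\alpha^2$ by Eq. **S8**. A small $\alpha$ gives $\chi^2\le1/4$. This proves the lower bound in *Theorem 2* in this range.

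For *Theorem 3*, take $w=\lceil\omega_1\rceil$ and draw $\theta$ uniformly from $\{\pm1\}^N$, independently at each site. All sites have the same $\|\delta_k\|\asymp\alpha w^{-s}$, and Eq. **S7** still holds. Thus

$$1+\chi^2\le\big(\mathbb E(1+t/n)^n\big)^{K'}\le e^{K'\sigma^2/2}\le e^{C\alpha^4}.\qquad∎$$

### S.5. A perturbation with a hidden sign, and Theorem 1(ii)

Define

$$\phi(z)=\frac{\cosh1-\cos z}{\pi\sinh(1)\,(1+z^2)}.$$

This function is entire. On $\mathbb R$, it is a probability density with $\phi<1$ and $\phi(x)\asymp(1+x^2)^{-1}$. It satisfies

$$|\phi^{(j)}(x+i\tau)|\le C_je^{|\tau|}\phi(x).\qquad\textbf{[S9]}$$

For $j=0$, use the formula when $|x+i\tau|\ge2$ and compactness otherwise. Cauchy's estimates give the other cases. The distribution function $\Phi$ of $\phi$ is therefore entire, with $|\Phi(x+i\tau)|\le Ce^{|\tau|}$.

Put $q=\lceil s\rceil+1$ and $\psi=\phi^{q+1}$. Define $g$ on $[0,1]$ by

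$$g(\Phi(x))=\phi(x)^q\cos\omega x,\qquad g(0)=g(1)=0.$$

**Lemma 1.** *For $\omega$ larger than a constant:*

*a) $|g|\le1$, $\|g\|\ge c$, and $\|g^{(j)}\|_\infty\le C\omega^j$ for $j\le\lceil s\rceil$.*

*b) $g$ is orthogonal to all polynomials of degree at most $\omega/2$.*

*c) The function $u\mapsto\int_0^ug$ has norm at least $c/\omega$.*

*Proof.* Since $d/du=\phi^{-1}d/dx$, Eq. **S9** bounds $|g^{(j)}|$ by $C\omega^j\phi^{q-j}$. The Riemann–Lebesgue lemma gives $\|g\|\ge c$.

The $j$th moment of $g$ is the real part of $\int\psi\Phi^je^{i\omega x}dx$. Moving the contour to height $\tau$ bounds this integral by $C_je^{(q+1+j-\omega)\tau}$. It therefore vanishes when $j<\omega-q-1$, which proves *b*.

Finally, two integrations by parts give $\int_0^{\Phi(x)}g=\omega^{-1}\psi(x)\sin\omega x+O(\omega^{-2})$, uniformly in $x$. The Riemann–Lebesgue lemma then gives *c*. ∎

By interpolation between consecutive derivatives, both $g(u_1)$ and $\prod_jg(u_j)$ have $C^s$ norm at most $C\omega^s$.

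For $|\epsilon|\le1/2$, let $\mathcal M_\epsilon$ be the pair whose first feature has densities $\phi(x)\pm\epsilon\psi(x)\cos\omega x$. Its other features are independent and uniform. The percentile densities are $1\pm\epsilon g(u_1)$. Passing to $\mathcal M_{-\epsilon}$ exchanges the two groups.

**Lemma 2.** *For $\omega$ as in Lemma 1, the laws of one site's differences under $\mathcal M_\epsilon$ and $\mathcal M_{-\epsilon}$ are within $2\sum_{j\ge1}e^{-cj\omega^2/m}$ in TV. They are equal if $\omega>Cm$.*

*Proof.* Let $\xi(x)=\pm\epsilon\cos(\omega x+\vartheta)$, for any real $\vartheta$. We first show that, for $\tau\ge0$,

$$\int|\phi(x+i\tau)+\xi(x)\psi(x+i\tau)|\,dx\le e^{C_2\min(\tau,\tau^2)}.\qquad\textbf{[S10]}$$

For $\tau\ge1$, this follows from Eq. **S9**. For $\tau\le1$, the expression inside the modulus is $A+i\tau B+O(\tau^2\phi)$. Here $A=\phi+\xi\psi\ge\phi/2$, and $B$ is real with $|B|\le C\phi$. The modulus is thus at most $A+C\tau^2\phi$. Also $\int A=1$, because $\int\psi e^{i\omega x}dx=0$. This proves Eq. **S10**.

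Only the first feature matters. Let $d_l$ be its difference between subjects $l$ and $1$, and let $y_l=\pm1$ be the fixed labels. Expand

$$\Theta(z,d,\beta)=\prod_{l=1}^{2m}\big[\phi(z+d_l)+y_l\epsilon\psi(z+d_l)\cos(\omega d_l+\beta)\big]=\sum_{|j|\le2m}\Theta_j(z,d)e^{ij\beta},$$

and put $c_j(d)=\int\Theta_j(t,d)e^{ij\omega t}dt$.

Under $\mathcal M_\epsilon$, the differences have density $\int\Theta(t,d,\omega t)\,dt=\sum_jc_j$. Under $\mathcal M_{-\epsilon}$, the density is $\sum_j(-1)^jc_j$. Since $c_{-j}=\overline{c_j}$, the TV distance is at most $2\sum_{j\ge1}\|c_j\|_1$.

Each $\Theta_j(\cdot,d)$ is entire and decays at least quadratically in horizontal strips. Moving the contour gives

$$|c_j(d)|\le\frac{e^{-j\omega\tau}}{2\pi}\int_0^{2\pi}\!\!\int|\Theta(t+i\tau,d,\omega t+\vartheta)|\,dt\,d\vartheta .$$

Integrate over $d$ and substitute $x_l=t+d_l$. For each $\vartheta$, the integral factors into $2m$ integrals of the form in Eq. **S10**. Hence

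$$\|c_j\|_1\le\exp\{-j\omega\tau+2mC_2\min(\tau,\tau^2)\}.$$

Taking $\tau=\omega/(4C_2m)$ proves the first assertion. If $\omega>2C_2m$, letting $\tau\to\infty$ proves the second. ∎

Choose $\omega=C\sqrt{n_{\rm eff}}$ with $C$ large. By Lemma 2,

$$K\times(\text{TV distance for one site's differences})\le0.1.\qquad\textbf{[S11]}$$

Take $\epsilon=\alpha\omega^{-s}$ with $\alpha$ small, and apply the translation reduction. This proves the first assertion of *Theorem 1(ii)*. The choice $\omega=Cm$ proves the second. ∎

### S.6. Lower bounds in Theorems 2 and 3 when $\omega_1>m$

Here $\mathcal H=\mathcal H_{\rm all}$, and we use ranks with random labels, so $n=4m$. Set $\omega=C_3\omega_1$, with $C_3$ large, and $\epsilon=\alpha\omega^{-s}$. Take $X=U$ and the single alternative

$$f(u)=\epsilon\prod_jg(u_j).$$

For small $\alpha$, this gives a pair in $\mathcal F$ with $\|\delta\|\ge c\epsilon$. It is an alternative in both theorems.

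For $A\subseteq[n]$, put $M_A=\mathbb E\prod_{i\in A}g(V_i)$, where $V_1<\dots<V_n$ are uniform order statistics. Let $B_k$ be the average of $M_A^2$ over the $k$-subsets. Under the null, the $p$ rankings are independent uniform permutations. By Eq. **S6**, the divergence at one site is

$$\chi_1^2=\sum_{k\ge1}\binom nk\epsilon^{2k}B_k^p.\qquad\textbf{[S12]}$$

We may assume $n\le\omega/4$. The density of $V_i$ is a polynomial of degree $n-1$, so $B_1=0$ by Lemma 1.

**Antiderivatives.** Let $g_0=g$ and $g_j(t)=\int_0^tg_{j-1}$. Suppose $g_{j-1}$ is orthogonal to polynomials of degree at most $d$. Integration by parts shows that $g_j$ is orthogonal to those of degree at most $d-1$. Approximating $1_{[0,t]}$ in $L^1$ gives $\|g_j\|_\infty\le(C/d)\|g_{j-1}\|_\infty$. Therefore

$$\|g_j\|_\infty\le(C_4/\omega)^j,\qquad j\le n,$$

with $C_4$ independent of $C_3$. Put $\eta=2C_4n/\omega$, and enlarge $C_3$ so that $\eta\le1/2$.

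**Two bounds on $M_A$.** Let $|A|=k\ge2$, and call the variables indexed by $A$ marked. We have

$$M_A=n!\int_{0<u_1<\dots<u_n<1}\prod_{i\in A}g(u_i)\,du.$$

Fix the unmarked variables. A maximal run of $l$ marked variables between values $y<y'$ integrates to $(g_1(y')-g_1(y))^l/l!$. The unmarked simplex has volume $1/(n-k)!$. It follows that $|M_A|\le\eta^k$.

Suppose next that $v\ge1$ unmarked variables separate the first two marks, and that $i$ variables precede the first mark. If the second mark has value $t$, integration over all earlier variables gives

$$\int_0^tg(y)\frac{y^i}{i!}\frac{(t-y)^v}{v!}\,dy=\sum_{l=0}^{\min(i,v)}(-1)^l\binom vl\int_0^tg_v(y)\frac{y^{i-l}}{(i-l)!}\frac{(t-y)^l}{l!}\,dy .$$

This follows from $v$ integrations by parts. The boundary terms vanish because $g_j(0)=0$ and the polynomial vanishes to order $v$ at $t$.

Thus $M_A/n!$ is a combination of integrals over simplices in $n-v$ variables, with absolute coefficients summing to at most $2^v$. In each integral, one variable carries $g_v$ and $k-1$ variables carry $g$. Treat the former as unmarked and repeat the first argument. We obtain

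$$|M_A|\le n^{v+k-1}\,2^v(C_4/\omega)^v(2C_4/\omega)^{k-1}=\eta^{k+v-1}.$$

**Conclusion.** For a uniform $k$-subset, exactly $v$ unmarked variables separate the first two marks with probability $\binom{n-v-1}{k-1}/\binom nk\le k/n$. Therefore

$$B_k\le\frac kn\Big(\eta^{2k}+\sum_{v\ge1}\eta^{2(k+v-1)}\Big)\le\frac{3k}n\eta^{2k}.$$

Since $n\epsilon^2\le1$, Eqs. **S12** and **S1** give

$$\chi_1^2\le C(n\epsilon^2)^2n^{-p}\eta^{4p}\le C\alpha^4m^{3p+2}\omega^{-4s-4p}\le C\alpha^4/K.$$

For small $\alpha$, the total divergence $(1+\chi_1^2)^{K'}-1$ is at most $1/4$. This completes the proofs of *Theorems 2* and *3*. ∎

### S.7. Proof of Theorem 4

**Upper bounds.** In one half of site $k$, and for $\ell\in[r]^p$, let $W_k^\pm(\ell)$ be the fraction of test cases or controls lying below cut $\ell_j$ on every axis $j$. Then $\mathbb EW_k^\pm=A_rF_k^\pm$.

The percentile marginals of each group have densities at most 2, so $F_k^\pm$ is Lipschitz. Conditioning on the cuts gives $\operatorname{Var}W_k^\pm(\ell)\le C/m$.

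Apply S.1 with $\omega=\sqrt{Km}$, for which $R^2=n_{\rm eff}$. The estimator $\hat F_k=(DW_k^+,DW_k^-)$ has mean $\Pi_JF_k$, and

$$\|F_k-\Pi_JF_k\|\le Cn_{\rm eff}^{-1/2},\qquad\mathbb E\|\hat F_k-\Pi_JF_k\|^2\le\sigma^2:=C(1+K)^{1/4}/m .$$

Note that $\sigma^2/\sqrt K\le C/n_{\rm eff}$. Averaging the $\hat F_k$ proves the upper bound in *ii*.

For *i*, compute $\hat F_k'$ from the other half. Center each of the two collections by its average over sites, and let $T$ be the average of their $K$ sitewise inner products. Its mean is

$$\mu=K^{-1}\sum_k\|\Pi_J(F_k-\bar F)\|^2.$$

This is zero under $H_0$, and always $\sqrt\mu\ge\Delta-Cn_{\rm eff}^{-1/2}$.

Before centering, the covariance is block diagonal, with blocks of trace at most $\sigma^2$. Centering is an orthogonal projection, so Eq. **S3** gives

$$\operatorname{Var}T\le(2\sigma^2\mu+\sigma^4)/K\le C\big(\mu/n_{\rm eff}+n_{\rm eff}^{-2}\big).$$

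Rejecting when $T>C/n_{\rm eff}$ proves the upper bound by Chebyshev's inequality.

**Lower bounds.** Use $\mathcal M_{1/2}$ and $\mathcal M_{-1/2}$ with $\omega=C\sqrt{n_{\rm eff}}$. By Lemma 1*c*, their percentile distribution functions are at distance at least $c\,n_{\rm eff}^{-1/2}$. Eq. **S11**, the translation reduction, and Le Cam's two-point inequality prove *ii*.

For *i*, compare the null in which all sites follow $\mathcal M_{1/2}$ with the alternative in which $\lfloor K/2\rfloor$ of them follow $\mathcal M_{-1/2}$. The alternative has $\Delta\ge c\,n_{\rm eff}^{-1/2}$, while Eq. **S11** forces error at least $0.9$. ∎
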